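# Optimal Perturbations of Tomographic Projection Matrices: Limits on the Seeding Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tomographic particle image velocimetry the cameras fix the zero pattern of the projection matrix, but perturbing its nonzero entries is known to improve nonnegative reconstruction. We study how far this can go when the entries may be designed freely before the particles are seeded. For $n$ cells, $\ell\ge3$ cameras and rays of length $d$, put $k_*=n\,d^{-\ell/(\ell-1)}$. We show (i) that for every choice of entries, uniqueness is lost once the number of random particles exceeds a constant multiple of $k_*$, and (ii) that for rays of equal length and $\ell\to\infty$, the threshold of stable reconstruction is $k_*$ for the unperturbed matrix and exactly $e\,k_*$ for the best one. The optimal relative gain from perturbations of size $\varepsilon$ is of order $\varepsilon^2$.

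## 1. Introduction

Tomographic particle image velocimetry [5] locates tracer particles in a fluid from a few simultaneous camera images. After discretization, the task is to solve

$$Ax=b,\qquad x\ge0,\qquad A\in\{0,1\}^{m\times n},\qquad m\ll n. \tag{1.1}$$

Columns correspond to cells and rows to rays. Each cell lies on one ray of each of the $\ell$ cameras, each ray contains at most $d$ cells, and $x$ is supported on about $k$ random cells. An empty cell all of whose rays meet particles is called a *ghost*.

Petra, Schnörr and Schröder [14] observed that reconstruction improves when the nonzero entries of $A$ are perturbed at random. It then succeeds even when the system that remains after deleting the dark rays is considerably underdetermined. Since the zero pattern is dictated by the optics, these entries are the only design freedom in the model.

This suggests the following question: *how many particles can be recovered with the best possible choice of the nonzero entries?* We allow arbitrary positive entries, of any size and precision, and require only that they be chosen before the seeding. In terms of

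$$k_*=n\,d^{-\ell/(\ell-1)}, \tag{1.2}$$

the answer has two parts.

1. For every $\ell\ge3$, no choice of entries preserves uniqueness beyond a constant multiple of $k_*$ (Theorem 2.2). In particular, the recoverable number of particles per pixel always tends to zero as the resolution grows.
2. For many cameras and rays of equal length, the best entries raise the threshold of stable recovery by exactly the factor $e=2.718\ldots$ (Theorems 2.3 and 2.4).

### 1.1. Related Work

Perturbed tomographic matrices were introduced in [12] and analyzed in [13, 14]. These papers derive critical sparsity values from the expected dimensions of reduced systems. Khajehnejad, Dimakis, Xu and Hassibi [7] showed that after a generic perturbation, minimal expansion suffices for nonnegative recovery. In all these works the perturbation serves to make columns linearly independent. The necessary condition in [7] holds for all weights, but it concerns worst-case supports. We know of no earlier average-case bound at the scale (1.2) that holds for all weights.

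Exact recovery probabilities are known for random matrices with sign symmetry [4, 8], which tomographic matrices lack. For binary matrices, counting arguments produce different sets with equal projections [9]. Such arguments do not apply to arbitrary weights: if the entries for one camera are rationally independent, that camera alone determines every binary vector.

Geometrically spaced weights, which we use to reach the factor $e$, correspond to the delays in the tropical group testing of Wang, Gabrys and Vardy [16]. Excluding a candidate by comparing levels is also the principle of tropical COMP [11]. Our proofs borrow several other ideas. Section 3 counts by containers [1, 15], which we build from a sampled version of the $c$-transform of optimal transport, in the spirit of Clarkson's constraint sampling [3]. Section 4 uses the transition kernel of the slice sampler [10]. Section 5 assigns private neighbors to the troublesome columns, as in LP decoding [6].

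### 1.2. Notation

We identify a ray with its set of cells. For a set $X$ of cells, $\mathcal N(X)$ is the set of rays meeting $X$. For a set $T$ of rays, $C[T]$ is the set of cells all of whose rays belong to $T$. Logarithms are natural, and $K_0,K_1,K_2$ are absolute constants.

Unless stated otherwise, limits refer to $d\to\infty$ with the other parameters ($\ell,\mu,\theta,\varepsilon$ below) fixed. Error terms are uniform in the geometry and the weights. *With high probability* means with probability $1-o(1)$.

## 2. Weighted Tomographic Projection Matrices

### 2.1. Preliminaries

**Definition 2.1.** An *imaging geometry* consists of a set $C$ of $n$ cells and $\ell\ge3$ partitions $R_1,\dots,R_\ell$ of $C$ into rays, such that

$$\text{rays of different cameras share at most one cell.} \tag{2.1}$$

We write $R$ for the disjoint union of the $R_i$, $d$ for the largest size of a ray, and $\mu\ge1$ for a constant with $|R_i|\le\mu n/d$ for all $i$. The geometry is *regular* if all rays have $d$ cells and $n\le d^4$.

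The three-camera hexagon of [14] has $\mu=4/3$ and $k_*\asymp d^{1/2}$. The four-camera cube of [14] has $\mu=2$ and $k_*=d^{5/3}$. Regular geometries arise from periodic boundary conditions. Examples are $\mathbb Z_d^2$ and $\mathbb Z_d^3$, for prime $d$, with any $\ell$ pairwise non-parallel directions.

**Definition 2.2.** A *weighting* is a matrix $\tilde A\in\mathbb R_+^{R\times C}$ with column sums $1$ such that $\tilde A_{rc}>0$ if and only if $c\in r$. For $0\le\varepsilon<1$, it is an *$\varepsilon$-perturbation* if it arises by normalizing the columns of a matrix whose nonzero entries lie in $[1-\varepsilon,1+\varepsilon]$.

Each cell holds a particle independently with probability $p=k/n$. Let $\xi_c$ be the indicator of this event and $X$ the set of particles. We set

$$k=\theta k_*,\qquad \rho=pd=\theta d^{-1/(\ell-1)},\qquad \lambda=d\rho^{\ell-1}=\theta^{\ell-1}. \tag{2.2}$$

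Then $\rho\to0$, $d\rho\to\infty$ and $\rho^\ell=\lambda p$. A longest ray meets $d$ rays of every other camera, so $n\ge d^2/\mu$ and $k\to\infty$.

**Definition 2.3.** The *margin* of $X$ is

$$\gamma=\gamma(\tilde A,X)=\min\{\|\tilde Ah\|_1:\ \|h\|_1=1,\ h_c\ge0\text{ for all }c\notin X\}\in[0,1].$$

A vector $x^*\ge0$ with support $X$ is the only nonnegative solution of $\tilde Ax=\tilde Ax^*$ if and only if $\gamma>0$. In that case $\gamma^{-1}$ is the best constant in the stability estimate

$$\|x-x^*\|_1\le\gamma^{-1}\|\tilde Ax-\tilde Ax^*\|_1\qquad\text{for all }x\ge0.$$

The margin can only decrease when $X$ grows. By the usual coupling, our statements about $\gamma$ therefore carry over to $k$ independent uniform draws, as used in [14], with an arbitrarily small change of $\theta$.

For $f\in\mathbb R^R$, put $s_c(f)=\sum_{r\ni c}\tilde A_{rc}f_r$. By Gordan's theorem of the alternative (see [8] and [13, Thm. 2.4]), $\xi$ is the only solution of $\tilde Ax=\tilde A\xi$ in $[0,1]^n$ if and only if some $f$ satisfies

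$$s_c(f)<0\quad(c\in X),\qquad s_c(f)>0\quad(c\notin X). \tag{2.3}$$

We will use the following covariance bound twice.

**Lemma 2.1.** *Let $U_1,\dots,U_a$ be linear forms in $\xi$ with nonnegative coefficients, pairwise disjoint supports and means at most $1$. Let $U'_1,\dots,U'_b$ be another such family. Then*

$$\operatorname{Cov}\Big(\prod_iU_i,\prod_jU'_j\Big)\le\prod_{i,j}\big(1+\operatorname{Cov}(U_i,U'_j)\big)-1.$$

*Proof.* For distinct cells $c_i$ and distinct cells $c'_j$,

$$\mathbb E\prod_i\xi_{c_i}\prod_j\xi_{c'_j}=p^{a+b}\prod_{i,j}\big(1+(p^{-1}-1)\mathbf 1[c_i=c'_j]\big).$$

Expand the product and sum against the coefficients of the forms. A set $\pi$ of pairs $(i,j)$ contributes only if it repeats no $i$ and no $j$. Its contribution is then $\prod_{(i,j)\in\pi}\operatorname{Cov}(U_i,U'_j)$ times the means of the remaining forms. The empty set contributes the product of all means, and all covariances are nonnegative. ∎

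### 2.2. Limits and Guarantees for Recovery

The first result concerns exact uniqueness, with no stability requirement.

**Theorem 2.2.** *Let $\theta\ge K_0\mu^2\ell^5$. For every imaging geometry and every weighting, with high probability $\xi$ is not the only solution of $\tilde Ax=\tilde A\xi$ in $[0,1]^n$. In particular $\gamma=0$ with high probability, and this remains true for all larger $k$.*

The next two results locate the threshold of stable recovery.

**Theorem 2.3.** *In a regular geometry, every weighting satisfies*

$$\mathbb E\,\gamma\le2\sqrt\theta\,(\Gamma/\theta)^{\ell/2}+o(1) \tag{2.4}$$

*with $\Gamma=e$. Every $\varepsilon$-perturbation also satisfies (2.4) with $\Gamma=1/(1-\varepsilon^2)$.*

**Theorem 2.4.** *For every $\theta<e$ there are $c_0>0$ and $\ell_0$ such that, for each $\ell\ge\ell_0$, every regular geometry has a weighting with $\gamma\ge c_0/\ell$ with high probability.*

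*If $0\le\varepsilon<1$ and $\theta<\exp\big(\varepsilon^2/(2+2\varepsilon^2)\big)$, the weighting can be taken to be an $\varepsilon$-perturbation, with $c_0$ and $\ell_0$ depending on $\theta$ and $\varepsilon$.*

Thus below $\theta=e$ the noise amplification $\gamma^{-1}$ can be kept linear in $\ell$, uniformly in the resolution. Above $\theta=e$ it is at least exponential in $\ell$, whatever the design.

## 3. Arbitrary Weights – Loss of Uniqueness

When $\theta$ is large, many particle configurations light up the same rays. We show that few of them can have a certificate (2.3).

### 3.1. Counting Separable Matchings

Let $T=T_1\cup\dots\cup T_\ell$, where $T_i\subseteq R_i$ and $|T_i|=t\ge1$. A *matching on $T$* is a set $M\subseteq C[T]$ containing exactly one cell of every ray in $T$. It is *separable* if

$$M=\{c\in C[T]:s_c(f)<0\}\qquad\text{for some }f\in\mathbb R^T.$$

**Proposition 3.1.** *Let $\Delta\ge2$ be an integer such that every ray in $T$ contains at most $\Delta$ cells of $C[T]$. For every weighting, the number of separable matchings on $T$ is at most*

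$$\big(K_1\ell^3\log\Delta\big)^{(\ell-1)t}.$$

*Proof.* All cells in this proof belong to $C[T]$. Put

$$\eta=\frac1{4\ell^2\log(2\Delta^2)},\qquad q=\eta^{\ell-1}.$$

Let $S_1,\dots,S_\ell$ be independent random subsets of $T$, each containing every ray independently with probability $\eta$, and let $S$ be their union. Call a cell *$i$-sampled* if its $\ell-1$ rays outside $T_i$ belong to $S_i$. By (2.1), the cells of a fixed ray in $T_i$ are $i$-sampled independently, each with probability $q$.

*(i) Lowering a certificate.* Fix a separable matching $M$ and a corresponding vector $f$. We construct

$$f=f^0\ge f^1\ge\dots\ge f^\ell$$

with entries in $[-\infty,\infty)$, where step $i$ changes only the entries in $T_i$. Put $V_i=\{c:s_c(f^i)<0\}$. Since the weights are positive, $M=V_0\subseteq V_1\subseteq\dots\subseteq V_\ell$.

In step $i$, define for $c\in r\in T_i$

$$\tau_c=-\frac1{\tilde A_{rc}}\sum_{r'\ni c,\ r'\ne r}\tilde A_{r'c}f^{i-1}_{r'}\ \in(-\infty,\infty].$$

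Then $c\in V_{i-1}$ if and only if $\tau_c>f_r$. Let $j_r$ be the number of $i$-sampled cells in $r\cap V_{i-1}$. Let $f^i_r$ be the $(j_r+1)$-th largest of the values $\tau_c$ of the $i$-sampled cells of $r$, counted with multiplicity. If there are only $j_r$ such cells, put $f^i_r=-\infty$. In both cases $f^i_r\le f_r$.

*(ii) The set $V_\ell$ is small.* List the cells of $r\setminus V_{i-1}$ by decreasing $\tau_c$, breaking ties in a fixed order. The list does not depend on $S_i$. A cell of the list enters $V_i$ only if neither it nor an earlier one is $i$-sampled. The expected number of such cells is at most $\sum_{j\ge1}(1-q)^j=q^{-1}-1$. Hence

$$\mathbb E|V_i|\le\frac{\ell t}q,\qquad \mathbb E\sum_{r\in T_i}j_r=q\,\mathbb E|V_{i-1}|\le\ell t,\qquad \mathbb E|S|\le\ell^2\eta t.$$

By Markov's inequality, with probability at least $1/4$,

$$|V_\ell|\le\frac{4\ell t}q,\qquad \sum_{r\in T}j_r\le4\ell^2t,\qquad |S|\le\frac t{\log(2\Delta^2)}. \tag{3.1}$$

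We may therefore fix $S_1,\dots,S_\ell$ so that (3.1) holds for at least a quarter of all separable matchings.

*(iii) Few sets $V_\ell$ occur.* On $\mathbb R^s$, any $N$ linear forms take at most $\sum_{j\le s}2^j\binom Nj$ sign vectors in $\{-,0,+\}^N$. This classical bound on the faces of an arrangement [2] follows from the recursion $F(N,s)\le F(N-1,s)+2F(N-1,s-1)$. For $N\le t\Delta^2$ and $s=|S|$, it is at most

$$(2\Delta^2)^{|S|}(1+\Delta^{-2})^{t\Delta^2}\le e^{2t}.$$

Fix the vector $(j_r)_{r\in T}$, and consider the vectors $f$ that produce it. We claim that, for each $i$, they fall into at most $e^{2ti}$ classes with the following property. Within a class, each entry $f^i_r$ with $r\in S\cup T_1\cup\dots\cup T_i$ is a fixed linear form in $f|_S$ or is identically $-\infty$.

This is clear for $i=0$. Within a class for $i-1$, the value $\tau_c$ of each $i$-sampled cell is a fixed linear form in $f|_S$ or is identically $+\infty$. The signs of at most $t\Delta^2$ differences determine the order of these values on all rays of $T_i$. Together with $j_r$, this order determines the form of $f^i_r$, which proves the claim.

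Within a class for $i=\ell$, the signs of at most $t\Delta$ further forms $s_c(f^\ell)$ determine $V_\ell$. So each vector $(j_r)$ gives rise to at most $e^{2t(\ell+1)}$ sets $V_\ell$.

*(iv) Counting.* By (3.1) there are at most $\binom{4\ell^2t+\ell t}{\ell t}\le(5e\ell)^{\ell t}$ vectors $(j_r)$. Each resulting set $V_\ell$ contains at most $\prod_{r\in T_1}|r\cap V_\ell|\le(4\ell/q)^t$ matchings. The number of separable matchings is therefore at most

$$4\,(5e\ell)^{\ell t}\,e^{2t(\ell+1)}\,(4\ell)^t\,\big(4\ell^2\log(2\Delta^2)\big)^{(\ell-1)t}.$$

Since $\ell^2\le3^{\ell-1}$ and $\log(2\Delta^2)\le3\log\Delta$, the assertion follows. ∎

*Remark 3.1.* Condition (2.1) is essential. Suppose three cameras had the same rays, with weights proportional to $(1,s,s^2)$ at depth $s\in\{1,\dots,\Delta\}$. The polynomials $(s-s_0)^2-\frac12$ would then separate all $\Delta^t$ matchings.

### 3.2. Dimensions of Reduced Systems

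The reduced system of [13, 14] has rows $\mathcal N(X)$ and columns $C[\mathcal N(X)]$.

**Lemma 3.2.** *With high probability, $|C[\mathcal N(X)]|\le(\lambda+2)k$.*

*Proof.* Put $G_c=\prod_{r\ni c}|X\cap r\setminus\{c\}|$. Then

$$|C[\mathcal N(X)]|\le|X|+\sum_cG_c,\qquad \mathbb E\sum_cG_c\le n\rho^\ell=\lambda k.$$

Apply Lemma 2.1 to the forms $\rho^{-1}|X\cap r\setminus\{c\}|$. Two such forms have covariance at most $1/\rho$ if they belong to the same ray, and at most $1/(d\rho)$ otherwise. If $c$ and $c'$ have $j\in\{0,1,\ell\}$ rays in common, this gives

$$\operatorname{Cov}(G_c,G_{c'})\le\rho^{2\ell}\Big((1+\rho^{-1})^j\big(1+(d\rho)^{-1}\big)^{\ell^2}-1\Big).$$

Hence the variance of $\sum_cG_c$ is $o(n^2\rho^{2\ell})+O(nd\rho^{2\ell-1})+O(n\rho^\ell)=o(k^2)$. Chebyshev's inequality, applied to this sum and to $|X|$, completes the proof. ∎

### 3.3. Critical Sparsity

*Proof of Theorem 2.2.* Put $\Delta=\lceil8\ell\lambda\rceil$ and $t=\lceil k/2\rceil$. Call a particle *isolated* if it shares no ray with another particle. The expected number of non-isolated particles is at most $\ell\rho k=o(k)$.

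Since $\lambda\ge2$, Lemma 3.2 shows that with high probability at most $2\lambda k\ell/\Delta\le k/4$ rays contain more than $\Delta$ cells of $C[\mathcal N(X)]$. Each of these rays holds at most one isolated particle. So with high probability there is a set $M$ of $t$ isolated particles avoiding all of them.

The set $T=\mathcal N(M)$ satisfies the hypothesis of Proposition 3.1, and $X\cap C[T]=M$. If (2.3) holds, then $M$ is a separable matching on $T$.

Now take a union bound over all sets $T$ satisfying that hypothesis and all separable matchings on them. Using $e|R_i|/t\le2e\mu/\rho$ and $p\rho^{-\ell}=\theta^{1-\ell}$, the probability that $X$ contains one of these matchings is at most

$$p^t\Big(\frac{2e\mu}\rho\Big)^{\ell t}\big(K_1\ell^3\log\Delta\big)^{(\ell-1)t}\le\Big(\frac{K_2\,\mu^{3/2}\ell^4\log\theta}\theta\Big)^{(\ell-1)t}.$$

Here we used $\ell/(\ell-1)\le3/2$ and $\log\Delta\le\ell\log\theta$, which holds for $\theta\ge9\ell$. If $K_0$ is large enough, the right side is at most $2^{-t}$. ∎

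## 4. Arbitrary Weights – Loss of Stability

In this section the geometry is regular. We choose intensities for the particles, and then imitate their images by a nonnegative combination of ghosts.

### 4.1. Balanced Intensities

Given intensities $y_c>0$, let $w_r(c)=\tilde A_{rc}y_c$ be the brightness of the cell $c$ on the ray $r$. Its relative rank is

$$u_r(c)=\frac1d\,\big|\{c'\in r:\ w_r(c')\ge w_r(c)\}\big|.$$

The constant $e$ enters through the following lemma.

**Lemma 4.1.** *For every weighting there is $y>0$ such that $\prod_{r\ni c}u_r(c)\ge e^{-\ell}$ for all cells $c$.*

*Proof.* Let $\alpha_j=\log(d/j)$ for $1\le j\le d$. The mean of these numbers is $\bar\alpha=d^{-1}\log(d^d/d!)\le1$. Let $\mathcal P$ be the convex hull of all permutations of $(\alpha_1,\dots,\alpha_d)$. Consider the linear program

$$\max\sum_r\sum_{c\in r}a_{rc}\log\tilde A_{rc}\quad\text{subject to}\quad (a_{rc})_{c\in r}\in\mathcal P\ \ (r\in R),\qquad \sum_{r\ni c}a_{rc}=\ell\bar\alpha\ \ (c\in C).$$

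It is bounded, and $a\equiv\bar\alpha$ is feasible. Let $a$ be optimal. By duality there are multipliers $\log y_c$ for the equality constraints such that, for every $r$, the vector $(a_{rc})_{c\in r}$ maximizes $\sum_{c\in r}a_{rc}\log w_r(c)$ over $\mathcal P$.

This vector is a convex combination of maximizing permutations. Each of them gives a strictly dimmer cell a smaller value, so it gives $c$ a value $\alpha_j$ with $j\le du_r(c)$. Hence $a_{rc}\ge-\log u_r(c)$. Summing over $r\ni c$ proves the lemma. ∎

**Lemma 4.2.** *Let $\tilde A$ and $\Gamma$ be as in either case of Theorem 2.3. There are intensities $y>0$, stochastic matrices $(P_r(c,g))_{c,g\in r}$, and a constant $L$ depending only on $\ell$ and $\varepsilon$, such that*

$$w_r(c)P_r(c,g)=w_r(g)P_r(g,c),\qquad P_r(c,g)\le L/d, \tag{4.1}$$

*and such that the numbers $v_r(g)=d\sum_{c\in r}P_r(g,c)^2\in[1,L]$ satisfy*

$$d\sum_{g\in r}P_r(c,g)^2\prod_{r'\ni g,\ r'\ne r}v_{r'}(g)\le\Gamma^\ell\qquad(c\in r\in R). \tag{4.2}$$

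*Proof.* For $\Gamma=e$, take $y$ from Lemma 4.1 and use the slice sampling kernel

$$P_r(c,g)=\frac1{w_r(c)}\int_0^{\min\{w_r(c),\,w_r(g)\}}\frac{\mathrm d\tau}{|\{c'\in r:\ w_r(c')\ge\tau\}|}.$$

It is stochastic and has the symmetry in (4.1). The integrand is nondecreasing, so

$$dP_r(c,g)\le\frac1{\max\{u_r(c),u_r(g)\}}\le e^\ell.$$

Consequently $v_r(g)\le1/u_r(g)$. The left side of (4.2) is thus at most

$$\sum_{g\in r}P_r(c,g)\prod_{r'\ni g}u_{r'}(g)^{-1}\le e^\ell.$$

For an $\varepsilon$-perturbation, let $y$ undo the column normalization, so that $|w_r(c)-1|\le\varepsilon$. Put $P_r(c,g)=w_r(g)/\sum_{c'\in r}w_r(c')$. Then (4.1) holds with $L=(1+\varepsilon)/(1-\varepsilon)$. Writing bars for averages along a ray, we have

$$\overline{w^2}\le2\bar w-(1-\varepsilon^2)\le\frac{\bar w^2}{1-\varepsilon^2}.$$

So $v_r(g)\le1/(1-\varepsilon^2)$ for all $g\in r$, which gives (4.2). ∎

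### 4.2. An Approximate Ghost Solution

*Proof of Theorem 2.3.* With the data of Lemma 4.2, define

$$U_r(g)=\frac1p\sum_{c\in r\setminus\{g\}}P_r(g,c)\,\xi_c,\qquad x_c=y_c\xi_c,\qquad z_g=p\,y_g\prod_{r\ni g}U_r(g).$$

We have

$$1-\frac Ld\le\mathbb EU_r(g)\le1,\qquad \operatorname{Var}U_r(g)\le\frac{v_r(g)}\rho,\qquad \operatorname{Cov}\big(U_r(g),U_{r'}(g')\big)\le\frac{L^2}{d\rho}\quad(r\ne r'). \tag{4.3}$$

For fixed $g$, the forms $U_r(g)$ have disjoint supports by (2.1), and are therefore independent.

*(i) The images of $z$.* Put $\Pi_r(g)=\prod_{r'\ni g,\,r'\ne r}U_{r'}(g)$. The symmetry in (4.1) gives

$$(\tilde Az)_r=\sum_{c\in r}w_r(c)\,\xi_c\,F_{rc},\qquad F_{rc}=\sum_{g\in r\setminus\{c\}}P_r(c,g)\,\Pi_r(g).$$

The variable $F_{rc}$ does not involve $\xi_c$, and $\mathbb EF_{rc}=1-O(1/d)$.

Distinct cells $g,g'\in r$ have no other ray in common. By Lemma 2.1 and (4.3), $\operatorname{Cov}(\Pi_r(g),\Pi_r(g'))\le o(1)$. Moreover, since $v_{r'}(g)\ge1$,

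$$\mathbb E\,\Pi_r(g)^2\le(1+\rho)^{\ell-1}\rho^{1-\ell}\prod_{r'\ni g,\ r'\ne r}v_{r'}(g).$$

Together with (4.2) and $\lambda=d\rho^{\ell-1}$, these estimates yield

$$\mathbb E(F_{rc}-1)^2\le\sigma^2+o(1),\qquad \sigma=(\Gamma^\ell/\lambda)^{1/2}=\sqrt\theta\,(\Gamma/\theta)^{\ell/2}.$$

*(ii) The margin.* The vector $h=z-x$ is nonnegative outside $X$, and $\|x\|_1\le\|h\|_1+\sum_{c\in X}z_c$. Since $\gamma\le1$, it follows that

$$\gamma\|x\|_1\le\|\tilde Ah\|_1+\sum_{c\in X}z_c\le\sum_cy_c\xi_cD_c,\qquad D_c=\sum_{r\ni c}\tilde A_{rc}|F_{rc}-1|+\frac{z_c}{y_c}. \tag{4.4}$$

The variable $D_c$ does not involve $\xi_c$. We have $\mathbb E(z_c/y_c)^2\le p^2(1+L/\rho)^\ell=O(p)$, and the columns of $\tilde A$ sum to $1$. Hence $(\mathbb ED_c^2)^{1/2}\le\sigma+o(1)$.

*(iii) Division by $\|x\|_1$.* The intensities may vary so much that $\|x\|_1$ is not concentrated, so we use a Laplace transform. Put

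$$\Sigma_c=\sum_{c'\ne c}y_{c'}\xi_{c'},\qquad \Psi(\tau)=p\sum_c(1-e^{-\tau y_c}).$$

Then $\mathbb Ee^{-2\tau\Sigma_c}\le\mathbb Ee^{-\tau\Sigma_c}\le e^{p-\Psi(\tau)}$. By (4.4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\mathbb E\big[\gamma\,\mathbf 1_{X\ne\emptyset}\big]
&\le\sum_cp\,y_c\,\mathbb E\frac{D_c}{y_c+\Sigma_c}
=\int_0^\infty\sum_cp\,y_ce^{-\tau y_c}\,\mathbb E\big[D_ce^{-\tau\Sigma_c}\big]\,\mathrm d\tau\\
&\le(\sigma+o(1))\,e^{p/2}\int_0^\infty\Psi'(\tau)\,e^{-\Psi(\tau)/2}\,\mathrm d\tau\le2\sigma+o(1).
\end{aligned}$$

Finally, $\Pr[X=\emptyset]\le e^{-k}=o(1)$. ∎

## 5. Designed Weights – Stable Recovery

The geometry is again regular. We give all columns the same entries, in independent random orders.

### 5.1. The Design

Let $W\subset[1,\kappa]$ be a set of $Q$ levels. Fix $\omega\in W^\ell$ in which each level occurs $\lfloor\ell/Q\rfloor$ or $\lceil\ell/Q\rceil$ times. For each cell, independently of the other cells and of $X$, assign the entries of $\omega$ to its rays in uniformly random order. Call the resulting matrix $B$, and put $\tilde A=B/\|\omega\|_1$.

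Define the *gain* $G(W)$ by

$$\frac1{G(W)}=\inf_{\tau\ge0}e^\tau\Phi(\tau),\qquad \Phi(\tau)=\prod_{w\in W}\Big(\frac1Q\sum_{w'\in W}e^{-\tau w/w'}\Big)^{1/Q}.$$

It depends only on the ratios of the levels.

**Lemma 5.1.** *The supremum of $G(W)$ over finite sets $W$ is at least $e$. If $W$ is proportional to $\{1-\varepsilon,1+\varepsilon\}$, then $G(W)\ge\exp\big(\varepsilon^2/(2+2\varepsilon^2)\big)$.*

*Proof.* Take $W=\{1,b,\dots,b^{Q-1}\}$ and $\tau=b^{-1/2}$, and let $b\to\infty$. Then $e^{-\tau w/w'}$ tends to $1$ if $w'\ge w$, and to $0$ otherwise. So $e^\tau\Phi(\tau)\to(Q!/Q^Q)^{1/Q}$, which tends to $1/e$ as $Q\to\infty$.

For the levels $1\pm\varepsilon$, put $\tau=s(1-\varepsilon^2)$. The average over $w'$ equals

$$e^{-sw}\cosh(sw\varepsilon)\le\exp\big(-sw+s^2w^2\varepsilon^2/2\big).$$

Hence $e^\tau\Phi(\tau)\le\exp\big(-s\varepsilon^2+s^2\varepsilon^2(1+\varepsilon^2)/2\big)$. Now take $s=1/(1+\varepsilon^2)$. ∎

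For the rest of this section, fix $W$ and $\theta<G(W)$. Choose $\tau\ge0$ and $\zeta\in(0,1]$ with $\theta e^{\tau(1+\zeta)}\Phi(\tau)<1$, and put

$$\varphi(w)=\frac1\ell\sum_{j=1}^\ell e^{-\tau w/\omega_j},\qquad \beta=e^{\tau\kappa+\tau(1+\zeta)\ell}\prod_{i=1}^\ell\varphi(\omega_i).$$

As $\ell\to\infty$, the quantity $(\lambda\beta)^{1/\ell}$ converges to $\theta e^{\tau(1+\zeta)}\Phi(\tau)<1$. We may therefore assume that $\ell$ is so large that

$$\lambda\beta\le\frac1{40\ell^2},\qquad \ell\ge\frac{8\kappa}\zeta,\qquad \Pr\Big[\operatorname{Bin}\big(\lceil\ell/2\rceil,\tfrac1{500}\big)\le1\Big]\le\frac1{100}. \tag{5.1}$$

Probabilities below refer to both $B$ and $X$.

### 5.2. Clusters of Ghosts

Call a cell $g$ *bad* if every ray $r\ni g$ contains a particle $c_r\ne g$, and these particles can be chosen so that

$$\sum_{r\ni g}\frac{B_{rg}}{B_{rc_r}}<(1+\zeta)\ell. \tag{5.2}$$

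We call such particles *witnesses* of $g$. A cell is *marked* if it is bad or is a particle. Join two marked cells if they share a ray, and call the connected components *clusters*.

**Lemma 5.2.** *With high probability, every cluster has at most $\log^3d$ cells.*

*Proof.* Put $t=\lceil\log n\rceil$. Starting from a single ray, we grow an ordered list of rays, appending new rays by a fixed rule. A cell is *closed* if all its rays are listed.

In each step, take the first listed ray $r$ that contains a marked cell $g$ which is not closed. Record $g$ and append its unlisted rays. If $g$ is not a particle, also record its witnesses on the rays just appended, and append their unlisted rays.

During the first $t$ steps the list has at most $\ell^2t$ rays. If the process stops earlier, every cell of a cluster meeting the starting ray is closed. By (2.1), that cluster then has at most $(\ell^2t)^2\le\log^3d$ cells for large $d$.

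We bound the probability of $t$ steps by summing over all possible records. The position of $r$ in the list never decreases, so there are at most $\binom{\ell^2t+t}{t}\le(4\ell^2)^t$ sequences of positions. A recorded cell is not closed before its step and is closed afterwards. Different steps therefore concern disjoint sets of cells, and the conditions imposed on them below are independent. Given the earlier records and the position of $r$, there are three cases.

1. The cell $g$ is a particle. Summing over $g$ gives $dp=\rho$.
2. The cell $g$ is not a particle and lies on a second listed ray. There are at most $\ell^2t$ choices of $g$, and at least one witness is recorded. Summing the probability that the recorded witnesses are particles gives at most $\ell^2t\rho$.
3. The cell $g$ is not a particle and $r$ is its only listed ray. There are at most $d^\ell$ choices of $g$ and its $\ell-1$ recorded witnesses. The latter must be particles, and (5.2) must hold with the term of $r$ omitted. Condition on the column of $g$ and apply Chernoff's bound with parameter $\tau$. Since $\varphi\ge e^{-\tau\kappa}$ on $W$, the inequality has probability at most $\beta$. The total is at most $d^\ell p^{\ell-1}\beta=\lambda\beta$.

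So the probability that the process makes $t$ steps from some starting ray is at most

$$\ell n\,\big(4\ell^2(\lambda\beta+o(1))\big)^t\le\ell n\,9^{-t}=o(1).\qquad∎$$

Call a pair $(Y,Z)$ *admissible* if $Y\subseteq X$, $Z\subseteq C\setminus Y$ and $\mathcal N(Z)\subseteq\mathcal N(Y)$. A ray $r$ of a cell $g\in Z$ is *private* if no cell of $Y\cap r$ shares a ray with a cell of $Z\setminus\{g\}$.

Suppose that every nonempty $Z'\subseteq Z$ contains a cell with at least $\ell/2$ rays that are private for $(Y,Z')$. Remove such cells one at a time, and let $R_g$ consist of the private rays of $g$ at the time of its removal. Then

$$|R_g|\ge\ell/2,\quad\text{and the sets }Y\cap r\ \ (g\in Z,\ r\in R_g)\text{ are nonempty and pairwise disjoint.} \tag{5.3}$$

For rays of the same cell, disjointness follows from (2.1). For rays of different cells, it follows from the privacy of the ray assigned first.

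**Lemma 5.3.** *With high probability, in every admissible pair with $1\le|Z|\le\log^3d$, some cell of $Z$ has at least $\ell/2$ private rays.*

*Proof.* Take a counterexample with $t=|Z|$ minimal. Then $t\ge2$. Applying (5.3) to $Z$ with one cell removed, we see that the rays in $\mathcal N(Z)$ contain at least $(t-1)\ell/2\ge t\ell/4$ particles. Let $Y_2$ be the set of cells of $Y$ that lie on at least two rays in $\mathcal N(Z)$.

*Case $|Y_2|\ge5t$.* There are at most $d^{4t}$ sets $Z$. For each of them, at most $(\ell t)^2$ cells lie on two rays in $\mathcal N(Z)$. Since $p\le1/d$, this case has probability at most

$$d^{4t}\big((\ell t)^2p\big)^{5t}\le\big((\ell t)^{10}/d\big)^t.$$

*Case $|Y_2|<5t$.* Each non-private ray $r$ of $g\in Z$ contains another cell of $Z\cup Y_2$. Indeed, some $c\in Y\cap r$ shares a ray $r'$ with another cell $g'\in Z$. If $r'=r$ then $g'\in r$, and otherwise $c\in Y_2$. Every $g\in Z$ has more than $\ell/2$ such rays.

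Select each cell of $Z\cup Y_2$ independently with probability $1/500$. Then add every $g\in Z$ that has fewer than two rays meeting the selection. By (5.1), the expected size of the resulting set is at most $6t/500+t/100\le t/40$.

Hence there is a set $Z_0$ of at most $t/40$ cells such that every cell of $Z$ is the intersection of two rays in $\mathcal N(Z_0)$. At most $t\,d^{t/10}(\ell t)^{2t}$ sets $Z$ of size $t$ have this property. For each of them, the rays in $\mathcal N(Z)$ contain at most $\ell td$ cells. The probability that at least $t\ell/4$ of these are particles is at most

$$(4e\rho)^{t\ell/4}\le\big(d^{-1/4+o(1)}\big)^t.$$

This case therefore has probability at most $(d^{-3/20+o(1)})^t$. Summing both bounds over $2\le t\le\log^3d$ gives $o(1)$. ∎

### 5.3. Recovery

**Proposition 5.4.** *If the conclusions of Lemmas 5.2 and 5.3 hold, then $\gamma\ge\zeta/(21\kappa\ell)$.*

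*Proof.* Let $h$ be nonnegative outside $X$. Put $Y=\{c:h_c<0\}\subseteq X$ and $\nu=\|Bh\|_1$. Let $H^+$ and $H^-$ be the $\ell_1$-norms of the positive and negative parts of $h$. All columns of $B$ have the same sum, which is at least $1$, so $|H^+-H^-|\le\nu$.

Define

$$f_r=\begin{cases}1/\max_{c\in Y\cap r}B_{rc},&r\in\mathcal N(Y),\\ 2\ell,&\text{otherwise,}\end{cases}\qquad\qquad a_c=\frac1\ell\sum_{r\ni c}B_{rc}f_r.$$

Then $a_c\ge0$ everywhere and $a_c\le1$ on $Y$. Put $Z=\{g:h_g>0,\ a_g<1+\zeta\}$ and $H_Z=\sum_{g\in Z}h_g$. We have

$$(1+\zeta)(H^+-H_Z)-H^-\le\sum_ca_ch_c=\frac1\ell\langle f,Bh\rangle\le2\nu.$$

Using $H^+\ge H^--\nu$ and $\zeta\le1$, we obtain

$$\zeta H^-\le2H_Z+4\nu. \tag{5.4}$$

It remains to bound $H_Z$. A cell with a ray outside $\mathcal N(Y)$ has $a_c\ge2$, so $(Y,Z)$ is admissible. Every cell of $Z$ is bad, with the maximizers in the definition of $f$ as witnesses.

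Two cells of $Z$ that share rays with the same particle lie in the same cluster. Privacy can therefore be checked within each cluster, and Lemmas 5.2 and 5.3 provide sets $R_g$ as in (5.3). For $r\in R_g$,

$$h_g\le\kappa\sum_{c\in Y\cap r}|h_c|+|(Bh)_r|.$$

By (5.3), no ray and no particle occurs twice in these inequalities. Summing them gives $\frac\ell2H_Z\le\kappa H^-+\nu$.

Substitute this into (5.4) and use $\ell\ge8\kappa/\zeta$. We get $H^-\le10\nu/\zeta$, and hence

$$\|h\|_1\le2H^-+\nu\le\frac{21}\zeta\,\nu\le\frac{21\kappa\ell}\zeta\,\|\tilde Ah\|_1.\qquad∎$$

*Proof of Theorem 2.4.* By Lemma 5.1, choose $W$ with $\theta<G(W)$. For the second assertion, take $W$ proportional to $\{1-\varepsilon,1+\varepsilon\}$, so that $\tilde A$ is an $\varepsilon$-perturbation. Let $\ell_0$ be such that (5.1) holds for all $\ell\ge\ell_0$.

By Lemmas 5.2 and 5.3 and Proposition 5.4, $\gamma\ge\zeta/(21\kappa\ell)$ with high probability over $B$ and $X$. By Markov's inequality, all but a vanishing fraction of the matrices $B$ have this property with high probability over $X$. ∎

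## 6. Discussion

### 6.1. The Optimal Gain

Fix, for each $\ell$, a sequence of regular geometries with $d\to\infty$. For a class of weightings, let $\theta^*$ be the supremum of those $\theta$ for which, for all large $\ell$, some member of the class has $\gamma\ge\ell^{-2}$ with high probability. Theorems 2.3 and 2.4 give the following values.

| Class of weightings | Threshold $\theta^*$, in units of $k_*$ |
|---|---|
| unperturbed matrix | $1$ |
| $\varepsilon$-perturbations | between $\exp\dfrac{\varepsilon^2}{2+2\varepsilon^2}$ and $\min\Big\{e,\dfrac1{1-\varepsilon^2}\Big\}$ |
| all weightings | $e$ |

The table is unchanged if $\ell^{-2}$ is replaced by any smaller function of the form $e^{-o(\ell)}$. Our designs use level sets that do not depend on $\ell$ or $d$, so the threshold for $\varepsilon$-perturbations tends to $e$ as $\varepsilon\to1$. For the value $\varepsilon=0.1$ used in [14], the optimal gain in this limit lies between $0.49\%$ and $1.02\%$. This does not conflict with the larger gains observed there, which concern exact uniqueness with few cameras and moderate $d$.

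### 6.2. Comparison with the Dimensions of Reduced Systems

In a regular geometry, a ray meets $X$ with probability $(1+o(1))\rho$, and a cell is a ghost with probability $(1+o(1))\rho^\ell$. The expected numbers of rows and columns of the reduced system are therefore asymptotic to $\ell k$ and $(1+\lambda)k$.

The critical values $k_{crit}$, $k_{opt}$ and $k_{1/\delta}$ of [14] are defined by column-to-row ratios $1$, $2$ and $\ell/(1+\delta)$, where $\delta=(\sqrt5-1)/2$. They correspond to

$$\lambda=\ell-1,\qquad \lambda=2\ell-1,\qquad \lambda=\frac{\ell^2}{1+\delta}-1.$$

In all three cases $\theta=\lambda^{1/(\ell-1)}\to1$ as $\ell\to\infty$.

Recovery up to $k_{1/\delta}$ was predicted in [14] on the basis of a conjecture. For regular geometries with many cameras, Theorem 2.4 attains and exceeds this range with one fixed perturbation of any prescribed size $\varepsilon>0$. The reduced systems may even have column-to-row ratio $(1+\theta^{\ell-1})/\ell$ with $\theta>1$, which is exponential in $\ell$. No ratio polynomial in $\ell$ describes the threshold for designed weights.

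### 6.3. Limitations

Theorem 2.4 requires many cameras, and we do not determine the optimal constant for $\ell=3$ or $\ell=4$. The constant $e$ is proved sharp for stable recovery. For exact uniqueness with no lower bound on the margin, our results place the optimal constant in regular geometries between $e-o(1)$ and $K_0\ell^5$ as $\ell\to\infty$. Whether it also tends to $e$ remains open.

## 7. Conclusion

The zero pattern of a tomographic matrix limits nonnegative reconstruction to $O(k_*)$ random particles, however its entries are chosen. Within this limit the entries do matter. With many cameras and rays of equal length, geometrically spaced weights in random order raise the threshold of stable recovery by a factor approaching $e$, and no weighting does better. A higher order of seeding density requires different optics, or prior information beyond nonnegativity and box constraints.
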